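\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Duality Proof of the Stability Theorems for Mean-Field Density Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability and optimality theorems of Zheng, Han and Lin for centralized and distributed mean-field density filters.
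In the first part, we work under their assumptions: the model and the filters are well posed in $H^1$, adjoints are taken in that space, and the noise and error covariances are uniformly bounded above and below (the latter on functions of zero mass).
We apply one scalar identity three times and obtain input-to-state stability of the estimation errors, the covariance differences and the gain differences.
No covariance is inverted, and the estimates are global, with explicit constants.
In the second part, we show that the assumed lower bound on the error covariance cannot hold when the solution operator of the model is compact.
We then prove the same conclusions in $H^1$ without that bound, for exponentially mixing and smoothing models whose noise covariances and their inverses are uniformly bounded on $L^2$ and $H^1$.
\end{abstract}

\section{Introduction}

Feedback laws for large swarms often use the density of the agents and its gradient, and neither can be measured.
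Zheng, Han and Lin \cite{ZHL} estimate both with a Kalman filter for the Fokker--Planck equation, in which a kernel density estimate serves as the observation.
They also give a distributed filter run by each agent.
Their main results \cite[Theorems 7 and 11]{ZHL} assume uniform two-sided bounds on the covariances.
They state that the estimation errors are input-to-state stable (ISS) in $H^1$, and that the covariances and gains are locally ISS (LISS) to errors in the inverse noise covariance.

The proof in \cite{ZHL} builds three Lyapunov functions from generalized inverses of the error covariances, and differentiates these inverses by an approximation argument.
It then uses an ISS-Lyapunov theorem, a linear equation for an operator-valued unknown, and a theorem on cascades.
The earlier versions \cite{ZHLletters,ZL} also work with inverse covariances, as do the finite-dimensional results for filters without process noise in \cite{NZ,RAV}.
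The later paper \cite{ZHLfeedback} quotes the centralized result.
We know of no other proof.

We test the error against the adjoint of the closed-loop equation.
The idea of passing to the adjoint is classical.
It is the duality of Kalman and Bucy \cite{KB}, under which the covariance becomes the cost of a regulator and hence a Lyapunov function \cite{Kalman}; see \cite[Sec.~6.1]{Kim} for a recent account.
Kunisch and Schr\"oder \cite{KS} use the dual control problem to compare Riccati solutions on a finite horizon.
That a consensus term weighted by the covariance is dissipative is due to Olfati-Saber \cite{OS}.

The observation behind this note is that three quantities solve the same error equation:
the estimation error, the covariance applied to an adjoint trajectory, and the difference of two covariances applied to such a trajectory.
One lemma about that equation therefore replaces all the tools listed above.
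Our contribution has three parts:
(i) under the assumptions of \cite{ZHL}, we prove both theorems from the definitions and Gr\"onwall's inequality, with ISS in place of LISS and with no connectivity condition on the graph;
(ii) we show that one of these assumptions, the lower bound on the error covariance, fails whenever the solution operator is compact;
(iii) we remove that bound for exponentially mixing and smoothing models, when the noise covariances and their inverses are uniformly bounded on $L^2$ and $H^1$.

Section~\ref{sec:pre} fixes the solution concepts, and Section~\ref{sec:problem} recalls the filters and the assumptions.
Sections~\ref{sec:central} and~\ref{sec:distributed} contain the whole proof of (i).
Section~\ref{sec:remove}, which that proof does not use, treats (ii) and (iii).
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
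Let $\Omega\subset\mathbb{R}^n$ be a bounded connected $C^1$-domain.
The state space $H$ is $H^1(\Omega)$, as in \cite{ZHL}, or $L^2(\Omega)$.
The inner product $\ip{\cdot}{\cdot}$, its norm $\|\cdot\|$, operator norms and adjoints all refer to $H$.
Operator inequalities are between self-adjoint operators.
In both spaces, $\ip{x}{\one}=\int_\Omega x$ is the mass of $x$.
Let $H_0=\one^\perp$, and let $\Pi$ be the orthogonal projection onto $H_0$.
Time-dependent vectors and operators are taken to be strongly measurable and locally bounded.

\subsection{Infinite-dimensional Kalman filters}
Let $\cA(t)$ generate a strongly continuous evolution family $U(t,s)$, $0\le s\le t$, on a real separable Hilbert space.
The equations
\begin{equation}\label{eq:fb}
\dot x=\cA x+g,\qquad \dot z=-\cA^*z+u
\end{equation}
on a time interval mean that, for all $s\le t$ in that interval,
\begin{align*}
x(t)&=U(t,s)x(s)+\int_s^tU(t,r)g(r)\,dr,\\
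z(s)&=U(t,s)^*z(t)-\int_s^tU(r,s)^*u(r)\,dr.
\end{align*}
The variational solutions of \cite{Bensoussan,Lions} satisfy these formulas.
If $g$ and $u$ are given by bounded linear operators applied to $x$ and $z$, Picard iteration yields unique solutions, forward for $x$ and backward for $z$.

We use the product rule
\begin{equation}\label{eq:product}
\tfrac{d}{dt}\ip{x}{z}=\ip{g}{z}+\ip{x}{u},
\end{equation}
understood in integrated form.
To check it, pair the formula for $x(t)$ with $z(t)$, and substitute
$U(t,r)^*z(t)=z(r)+\int_r^tU(\tau,r)^*u(\tau)\,d\tau$.
By Fubini's theorem, the terms containing $u$ add up to $\int_s^t\ip{x(\tau)}{u(\tau)}\,d\tau$.
The other terms are $\ip{x(s)}{z(s)}+\int_s^t\ip{g}{z}\,dr$.

The Riccati equation with weight $\cM(t)$ is
\begin{equation}\label{eq:riccati}
\dot\cP=\cA\cP+\cP\cA^*-\cP\cM\cP.
\end{equation}
As in \cite{Bensoussan} and \cite[Sec.~II-B]{ZHL}, it is defined by testing.
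A self-adjoint family $\cP(t)$ is a solution if, for every solution $z$ of the second equation in \eqref{eq:fb},
\begin{equation}\label{eq:weak}
\tfrac{d}{dt}(\cP z)=\cA\cP z+\cP(u-\cM\cP z).
\end{equation}

\subsection{Input-to-state stability}
For fixed $0\le t_0\le t$, write $\|d\|_\infty=\sup_{t_0\le s\le t}\|d(s)\|$.
All our results have the form
\begin{equation}\label{eq:iss}
\|X(t)\|\le Ce^{-\lambda(t-t_0)}\|X(t_0)\|+C\|d\|_\infty,
\end{equation}
with $C,\lambda>0$ independent of $t_0$ and $t$.
Such a bound shows that $X$ is ISS to $d$ in the sense of \cite{Sontag} and \cite[Definition 1]{ZHL}, and hence also LISS.

\section{Problem formulation}\label{sec:problem}

The density $p$ of $N$ agents with drift $v$ and diffusion tensor $\Sigma$ solves $\dot p=\cA(t)p$, where
\[
\cA p=-\sum_j\partial_j(v_jp)+\sum_{j,k}\partial_j\partial_k(\Sigma_{jk}p)
\]
with a no-flux boundary condition.
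The kernel density estimate is $y=p+w$, where $w$ is the observation noise.
Agent $i$ holds an approximation $y_i$ of $y$.
The covariance $\cR$ of $w$ is modeled as multiplication by a constant times $p$.
Its substitutes $\bar\cR$ and $\cR_i$ use $y$ and $y_i$ in place of $p$.

Put $\cM=\cR^{-1}$, $\bar\cM=\bar\cR^{-1}$ and $\cM_i=\cR_i^{-1}$.
Let $\cP$, $\bar\cP$ and $\cP_i$ solve \eqref{eq:riccati} with these weights.
The gains are $\cK=\cP\cM$, $\bar\cK=\bar\cP\bar\cM$ and $\cK_i=\cP_i\cM_i$.
The centralized and local filters of \cite{ZHL} are
\begin{align}
\dot{\hat p}&=\cA\hat p+\bar\cK(y-\hat p),\label{eq:central}\\
\dot{\hat p}_i&=\cA\hat p_i+\cK_i(y_i-\hat p_i)+\theta\cP_i\sum_{j\in\mathcal N_i}(\hat p_j-\hat p_i).\label{eq:local}
\end{align}
Here $\theta\ge0$, and $\mathcal N_i(t)$ is the set of neighbors of $i$ in an undirected time-varying graph.
We estimate arbitrary solutions of these equations; their existence is a separate matter, treated in \cite{Bensoussan,ZHL}.

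\begin{assumption}[Setting]\label{as:setting}
$\cA$ generates a strongly continuous evolution family $U$ on $H$ that preserves mass.
The density $p(0)$ and the initial estimates have mass one, and the initial error covariances annihilate $\one$.
\end{assumption}

With $H=H^1(\Omega)$, this is the framework in which \cite{ZHL} defines its filters.
The conditions imposed there on the coefficients serve to set up this framework.

\begin{assumption}[Covariance bounds]\label{as:bounds}
There are $c_1,c_2>0$ such that each pair $(\cP,\cM)$ under consideration satisfies, for all $t\ge0$,
\begin{equation}\label{eq:bounds}
c_1\cI\le\cM\le c_2\cI,\qquad c_2^{-1}\cI\le\cP\le c_1^{-1}\cI\ \text{ on }H_0.
\end{equation}
\end{assumption}

In \cite{ZHL} the second condition is written as $c_1\cI\le\cP^\dagger\le c_2\cI$, where $\cP^\dagger$ is the generalized inverse.
Since $\cP^\dagger\one=0$, it has to be read on $H_0$, where it is the condition above.
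We set
\[
\kappa=c_2/c_1\ge1,\qquad \rho(\tau)=\sqrt\kappa\,e^{-\tau/(2\kappa)}.
\]

\begin{problem}[Centralized filter]
Bound $\hat p-p$, $\bar\cP-\cP$ and $\bar\cK-\cK$ in the form \eqref{eq:iss}.
\end{problem}

\begin{problem}[Distributed filter]
Do the same for $(\hat p_i-p)_{i=1}^N$, $\cP_i-\bar\cP$ and $\cK_i-\bar\cK$.
\end{problem}

\section{Centralized density estimation}\label{sec:central}

\subsection{The error equation and its adjoint}

We first dispose of the constant function.

\begin{lemma}[Mass conservation]\label{lem:mass}
Under Assumption~\ref{as:setting}, each error covariance satisfies $\cP=\Pi\cP\Pi$, and all estimation errors stay in $H_0$.
\end{lemma}

\begin{proof}
Since $U$ preserves mass, $z=\one$ solves \eqref{eq:fb} with $u=0$.
By \eqref{eq:weak}, $\cP\one$ solves a homogeneous linear equation.
It starts at zero, so it vanishes, and self-adjointness gives $\cP=\Pi\cP\Pi$.
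The correction terms in \eqref{eq:central} and \eqref{eq:local} therefore lie in $H_0$.
By \eqref{eq:product} with $z=\one$, the estimates keep mass one, as does $p$.
\end{proof}

Let $\cL(t)\ge0$ be a bounded operator.
It will be zero in this section and a graph Laplacian in the next.
Consider the error equation and its adjoint on $[t_0,t]$:
\begin{align}
\dot e&=\cA e+\cP\big(f-(\cM+\cL)e\big),\label{eq:error}\\
\dot z&=-\cA^*z+(\cM+\cL)\cP z,\qquad z(t)=q.\label{eq:adjoint}
\end{align}
By \eqref{eq:product}, the terms containing $\cM+\cL$ cancel in the pairing, and
\begin{equation}\label{eq:key}
\boxed{\ \tfrac{d}{ds}\ip{e}{z}=\ip{f}{\cP z}.\ }
\end{equation}
Moreover, \eqref{eq:weak} gives
\begin{equation}\label{eq:Pz}
\tfrac{d}{ds}(\cP z)=(\cA+\cP\cL)\cP z.
\end{equation}
The next lemma holds in any real separable Hilbert space, with $\Pi$ the orthogonal projection onto any closed subspace $H_0$.

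\begin{lemma}\label{lem:main}
Let $\cP=\Pi\cP\Pi$ solve \eqref{eq:riccati}, and let \eqref{eq:bounds} hold.
Then the solutions of \eqref{eq:adjoint}, and those of \eqref{eq:error} with $e(t_0)\in H_0$, satisfy
\begin{align}
\|\Pi z(s)\|&\le\rho(t-s)\|q\|,\qquad t_0\le s\le t,\label{eq:zbound}\\
\|e(t)\|&\le\rho(t-t_0)\|e(t_0)\|+2\kappa^{3/2}c_1^{-1}\|f\|_\infty.\label{eq:ebound}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:Pz}, $\cP z$ solves \eqref{eq:error} with $f=(\cM+2\cL)\cP z$.
Put $E=\ip{\cP z}{z}$.
The bounds \eqref{eq:bounds} imply $\cP^2\ge c_2^{-1}\cP$, so \eqref{eq:key} gives
\[
\dot E=\ip{(\cM+2\cL)\cP z}{\cP z}\ge c_1\|\cP z\|^2\ge E/\kappa.
\]
Hence
\[
c_2^{-1}\|\Pi z(s)\|^2\le E(s)\le e^{-(t-s)/\kappa}c_1^{-1}\|q\|^2,
\]
which is \eqref{eq:zbound}.
For a general solution $e$, integrating \eqref{eq:key} gives
\begin{equation}\label{eq:rep}
\ip{e(t)}{q}=\ip{e(t_0)}{\Pi z(t_0)}+\int_{t_0}^t\ip{f}{\cP\Pi z}\,ds.
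\end{equation}
Now use \eqref{eq:zbound}, $\|\cP\|\le c_1^{-1}$ and $\int_0^\infty\rho=2\kappa^{3/2}$, and take the supremum over $\|q\|=1$.
\end{proof}

\subsection{Stability and optimality}

\begin{theorem}[{\cite[Theorem 7]{ZHL}}]\label{thm:central}
Let Assumption~\ref{as:setting} hold, and let $(\cP,\cM)$ and $(\bar\cP,\bar\cM)$ satisfy Assumption~\ref{as:bounds}.
Fix $0\le t_0\le t$, and write $\rho=\rho(t-t_0)$ and $\delta=\|\bar\cR^{-1}-\cR^{-1}\|_\infty$.
\begin{itemize}
\item[(i)] (\textbf{Stability}) The error $\tilde p=\hat p-p$ satisfies
\[
\|\tilde p(t)\|\le\rho\|\tilde p(t_0)\|+2\kappa^{5/2}\|w\|_\infty.
\]
\item[(ii)] The difference $\Gamma=\bar\cP-\cP$ satisfies
\[
\|\Gamma(t)\|\le\rho^2\|\Gamma(t_0)\|+2\kappa^2c_1^{-2}\delta.
\]
\item[(iii)] (\textbf{Optimality}) The difference $\Lambda=\bar\cK-\cK$ satisfies
\[
\|\Lambda(t)\|\le\kappa\rho^2\|\Lambda(t_0)\|+4\kappa^3c_1^{-1}\delta.
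\]
\end{itemize}
\end{theorem}

\begin{proof}
We take $\cL=0$ throughout.

(i) The error $\tilde p$ lies in $H_0$ and solves \eqref{eq:error} for the pair $(\bar\cP,\bar\cM)$, with $f=\bar\cM w$.
Apply \eqref{eq:ebound}.

(ii) Let $z$ solve \eqref{eq:adjoint} for the pair $(\cP,\cM)$, with $\|q\|=1$.
Subtracting \eqref{eq:Pz} from \eqref{eq:weak} for $\bar\cP$, we find that $e=\Gamma z$ solves
\[
\dot e=\cA e+\bar\cP(f-\bar\cM e),\qquad f=(\cM-\bar\cM)\cP z.
\]
This is the error equation of part (i), and $e(t_0)\in H_0$.
Since $\Gamma=\Gamma\Pi$ and $\cP=\cP\Pi$, the bound \eqref{eq:zbound} gives
\[
\|e(t_0)\|\le\rho\|\Gamma(t_0)\|,\qquad \|f\|_\infty\le\sqrt\kappa\,c_1^{-1}\delta.
\]
As $e(t)=\Gamma(t)q$, the claim follows from \eqref{eq:ebound}.

(iii) From $\Lambda=\Gamma\bar\cM+\cP(\bar\cM-\cM)$ we get
\begin{align*}
\|\Lambda(t)\|&\le c_2\|\Gamma(t)\|+\delta/c_1,\\
c_1\|\Gamma(t_0)\|&\le\|\Lambda(t_0)\|+\delta/c_1.
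\end{align*}
Insert these into (ii), and use $\kappa\rho^2+2\kappa^3+1\le4\kappa^3$.
\end{proof}

\section{Distributed density estimation}\label{sec:distributed}

The distributed case needs no new estimate, because Lemma~\ref{lem:main} already allows for the consensus term.

\begin{theorem}[{\cite[Theorem 11]{ZHL}}]\label{thm:local}
Let Assumption~\ref{as:setting} hold, and let $(\bar\cP,\bar\cM)$ and all $(\cP_i,\cM_i)$ satisfy Assumption~\ref{as:bounds}.
Fix $0\le t_0\le t$, and write $\rho=\rho(t-t_0)$ and $\delta_i=\|\cR_i^{-1}-\bar\cR^{-1}\|_\infty$.
The following hold for every $\theta\ge0$ and every undirected time-varying graph.
\begin{itemize}
\item[(i)] (\textbf{Stability}) The errors $\tilde p_i=\hat p_i-p$ satisfy
\begin{multline*}
\sum_i\|\tilde p_i(t)\|\le\sqrt N\rho\sum_i\|\tilde p_i(t_0)\|\\
+2\kappa^{5/2}\Big(\sqrt N\sup_{[t_0,t]}\sum_i\|y_i-y\|+N\|w\|_\infty\Big).
\end{multline*}
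\item[(ii)] The difference $\Gamma_i=\cP_i-\bar\cP$ satisfies
\[
\|\Gamma_i(t)\|\le\rho^2\|\Gamma_i(t_0)\|+2\kappa^2c_1^{-2}\delta_i.
\]
\item[(iii)] (\textbf{Optimality}) The difference $\Lambda_i=\cK_i-\bar\cK$ satisfies
\[
\|\Lambda_i(t)\|\le\kappa\rho^2\|\Lambda_i(t_0)\|+4\kappa^3c_1^{-1}\delta_i.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Work in $H^N$ with the block-diagonal operators $\operatorname{diag}(\cA)$, $\operatorname{diag}(\Pi)$, $\operatorname{diag}(\cP_i)$ and $\operatorname{diag}(\cM_i)$.
They satisfy the hypotheses of Lemma~\ref{lem:main}.
Define $(\cL e)_i=\theta\sum_{j\in\mathcal N_i}(e_i-e_j)$.
Then
\[
\ip{\cL e}{e'}=\theta\sum_{\text{edges }\{i,j\}}\ip{e_i-e_j}{e'_i-e'_j},
\]
so $\cL$ is self-adjoint and nonnegative.
By \eqref{eq:local}, the vector $e=(\tilde p_i)_i$ solves \eqref{eq:error} with $f_i=\cM_i(y_i-y+w)$, and
\[
\|f\|\le c_2\Big(\sum_i\|y_i-y\|+\sqrt N\|w\|\Big).
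\]
Apply \eqref{eq:ebound} and $\|e\|\le\sum_i\|e_i\|\le\sqrt N\|e\|$.

(ii), (iii) The proof of Theorem~\ref{thm:central}(ii), (iii) applies to any two pairs satisfying \eqref{eq:bounds}.
Use it for $(\bar\cP,\bar\cM)$ and $(\cP_i,\cM_i)$.
\end{proof}

\begin{remark}
The statement in \cite{ZHL} also assumes that the graph is connected and that the consensus states are eventually bounded below.
Neither condition is needed here.
They matter when one bounds the inputs $y_i-y$ and $\delta_i$ for a specific consensus protocol, a separate question that we do not revisit.
\end{remark}

\section{Removing the lower covariance bound}\label{sec:remove}

The proof of the theorems of \cite{ZHL} is now complete.
Their hypotheses, however, are very restrictive.
Without process noise, the covariance decays along stable directions \cite[Remark 3.2]{RAV}, and for parabolic problems it is known to be regularizing \cite{AM}.
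Identity \eqref{eq:Pz} shows the consequence at once.

\begin{proposition}\label{prop:compact}
If $U(t,0)$ is compact on $H$ for some $t>0$, then $\cP(t)$ is compact for every solution of \eqref{eq:riccati}.
In particular, the lower bound on $\cP$ in \eqref{eq:bounds} fails.
\end{proposition}

\begin{proof}
Let $z$ solve \eqref{eq:adjoint} on $[0,t]$ with $\cL=0$.
By \eqref{eq:Pz},
\begin{equation}\label{eq:factor}
\cP(t)q=U(t,0)\cP(0)z(0).
\end{equation}
The linear map $q\mapsto z(0)$ is bounded by Gr\"onwall's inequality, so $\cP(t)$ is compact.
A compact operator is not bounded below on the infinite-dimensional space $H_0$.
\end{proof}

On $L^2$, compactness always holds when $\Sigma$ is uniformly elliptic and $v,\Sigma,\nabla\Sigma$ are bounded, as in \cite{ZHL}.
Indeed, the map from $x(0)$ to the solution $x\in L^2(0,t;L^2)$ is compact by the Aubin--Lions lemma \cite{Simon}, and the energy estimate gives $t\|x(t)\|^2\le C\int_0^t\|x\|^2$.
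On $H^1$, compactness follows from Rellich's theorem whenever $U(t,0)$ maps $L^2$ boundedly into $H^1$.
In these cases the theorems of \cite{ZHL}, and so Theorems~\ref{thm:central} and~\ref{thm:local}, are vacuous.
There is a second difficulty: multiplication operators are self-adjoint in $L^2$, but in general not in $H^1$.

Both difficulties can be removed by changing only the proof of Lemma~\ref{lem:main}.
From now on $H=L^2(\Omega)$.
We write $\|\cdot\|_1$ for the norm of $H^1(\Omega)$ and for the operator norm on that space.

\begin{assumption}\label{as:mixing}
(a) (Mixing and smoothing) There are $C,\lambda>0$ such that, for $\tau=t-s>0$, both $S=U(t,s)\Pi$ and $S=\Pi U(t,s)^*$ satisfy
\begin{align*}
\|Sq\|&\le Ce^{-\lambda\tau}\|q\|,\\
\|Sq\|_1&\le Ce^{-\lambda\tau}\min\{\|q\|_1,\ \tau^{-1/2}\|q\|\}.
\end{align*}
(b) Each pair under consideration satisfies $\cP(t)\ge0$ and $c_1\cI\le\cM(t)\le c_2\cI$.
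The norms $\|\cP(0)\|$, $\|\cP(0)\|_1$, $\|\cM(t)\|_1$ and $\|\cM(t)^{-1}\|_1$ are bounded by a constant independent of $t$.
\end{assumption}

The Appendix gives a class of models for which this assumption holds.

\begin{theorem}\label{thm:mixing}
Let $H=L^2(\Omega)$, and replace Assumption~\ref{as:bounds} by Assumption~\ref{as:mixing}.
Then each quantity in Theorems~\ref{thm:central} and~\ref{thm:local} satisfies a bound of the form \eqref{eq:iss}, with the same inputs and with all norms taken in $H^1(\Omega)$.
The constants depend only on $N$, $\theta$ and the constants in Assumption~\ref{as:mixing}.
\end{theorem}

\begin{proof}
We let $C$ denote constants of this kind, and use $\|\cL\|\le2\theta N$.
Lemma~\ref{lem:mass} still applies.
For $z(s)=U(t,s)^*q$, equations \eqref{eq:product} and \eqref{eq:weak} give
$\frac{d}{ds}\ip{\cP z}{z}=-\ip{\cM\cP z}{\cP z}\le0$.
Thus $0\le\ip{\cP(t)q}{q}\le\|\cP(0)\|\,\|\Pi U(t,0)^*q\|^2$, and so
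\begin{equation}\label{eq:Pdecay}
\|\cP(t)\|\le Ce^{-2\lambda t}.
\end{equation}

Now let $z$ and $e$ be as in Lemma~\ref{lem:main}.
Their integral equations give
\begin{align*}
\Pi z(s)&=\Pi U(t,s)^*q-\int_s^t\Pi U(r,s)^*(\cM+\cL)\cP\Pi z\,dr,\\
e(t)&=U(t,t_0)\Pi e(t_0)\\
&\qquad+\int_{t_0}^tU(t,r)\Pi\cP\big(f-(\cM+\cL)e\big)\,dr.
\end{align*}
By the first formula and \eqref{eq:Pdecay}, the function $h(s)=e^{\lambda(t-s)}\|\Pi z(s)\|$ satisfies
\[
h(s)\le C\|q\|+C\int_s^te^{-2\lambda r}h(r)\,dr.
\]
Gr\"onwall's inequality gives $h\le C\|q\|$.
Then \eqref{eq:rep}, applied on $[t_0,r]$, gives
\[
\|e(r)\|\le Ce^{-\lambda(r-t_0)}\|e(t_0)\|+C\|f\|_\infty,\qquad t_0\le r\le t.
\]

Insert these two $L^2$ bounds and \eqref{eq:Pdecay} into the integral equations, and take $H^1$ norms using Assumption~\ref{as:mixing}(a).
Since $\int_0^\infty|r-a|^{-1/2}e^{-2\lambda r}dr\le C$ for all $a\ge0$, we obtain
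\begin{align*}
\|\Pi z(s)\|_1&\le Ce^{-\lambda(t-s)}\|q\|_1,\\
\|e(t)\|_1&\le Ce^{-\lambda(t-t_0)}\|e(t_0)\|_1+C\|f\|_\infty.
\end{align*}
As $\|f\|\le\|f\|_1$, these are \eqref{eq:zbound} and \eqref{eq:ebound} in $H^1$, up to constants.
The first of them, with \eqref{eq:factor} and $\cP(0)=\Pi\cP(0)\Pi$, also gives $\|\cP(t)\|_1\le C$.
The only estimates used in the proofs of Theorems~\ref{thm:central} and~\ref{thm:local} are \eqref{eq:zbound}, \eqref{eq:ebound} and norm bounds on $\cP$, $\cM$ and $\cM^{-1}$.
Those proofs therefore apply with $\|\cdot\|_1$ in place of $\|\cdot\|$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the assumptions of \cite{ZHL}, the stability and optimality of the centralized and distributed density filters follow from the single identity \eqref{eq:key}.
The assumed lower bound on the error covariance is incompatible with compact dynamics, but it can be dropped under Assumption~\ref{as:mixing}.
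We have verified the mixing and smoothing condition only for the time-independent models in the Appendix.
For time-varying coefficients it remains a hypothesis on the model.

\section*{Appendix: Models satisfying Assumption~\ref{as:mixing}}

Let $\Sigma=DI$ with a constant $D>0$, and let $v=-\nabla\Phi$ with $\Phi$ Lipschitz and independent of time.
Let $\pi$ be the probability density proportional to $e^{-\Phi/D}$.
Then $-\cA^*$ is the self-adjoint operator on $L^2(\pi)$ associated with the form $D\int\pi|\nabla z|^2$, whose domain is $H^1(\Omega)$.
By the Poincar\'e inequality, its spectrum on $\{z:\int\pi z=0\}$ lies in $[2\lambda,\infty)$ for some $\lambda>0$.

On that subspace, the spectral theorem and the bound $\sup_{\mu\ge2\lambda}\mu e^{-2\mu\tau}\le\tau^{-1}e^{-2\lambda\tau}$ give the estimates in (a) for $T(\tau)=e^{\tau\cA^*}$.
They pass to the two operators in (a) because
\begin{align*}
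\Pi U(t,s)^*q&=\Pi T(t-s)\big(q-\textstyle\int\pi q\big),\\
U(t,s)\Pi q&=\pi\,T(t-s)\big(\pi^{-1}\Pi q\big),
\end{align*}
and multiplication by $\pi^{\pm1}$ is bounded on $L^2$ and on $H^1$.

The conditions on the weights in (b) hold if the functions $p$, $y$ and $y_i$ that define them are bounded above, bounded away from zero and Lipschitz in space, all uniformly in time.
The initial covariance may be any nonnegative operator that annihilates $\one$ and is bounded on both spaces, for instance $\Pi$.
A nonnegative solution of \eqref{eq:riccati} then exists by the filtering theorem of \cite{Bensoussan} for the triple $H^1\subset L^2\subset(H^1)^*$.

\end{document}
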